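# A Short Proof of Unbiasedness for the UC Sketch under Even Edge Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Unbiased Cleaning sketch (UC sketch) of Wu et al. estimates flow sizes in a sliding window. Its main theorem says that the estimate is unbiased when traffic is even at the old edge of the window, the cleaning phase is uniform, and the signs are random. The original analysis gives one proof for the basic version and one for each of two optimizations. In this paper, we replace all three with a single telescoping identity, from which unbiasedness can be read off. The new proof needs evenness of the queried flow only, a phase of mean one half, and pairwise independent signs. With Linear Scaling it needs no assumption on the phase, and for fully independent signs it also shows that the median estimate is unbiased.

**Index Terms**—Sketches, Sliding Windows, Count Sketch, Unbiasedness.

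## 1 Introduction

### 1.1 Background and Motivation

A sketch measures many flows in little memory by letting them share counters. In a sliding window it must also discard old traffic, which it usually does one time segment at a time. Its error therefore has two sources: flows collide, and the recorded period differs from the window.

Wu et al. [1] designed the UC sketch so that both errors vanish on average. Assuming even traffic at the edge of the window, a uniform cleaning phase and random signs, they prove the following [1, Section 4.2].

1. The estimate of each matrix is unbiased, and so is the mean over the matrices (their Theorems 1 and 2).
2. This remains true with the optimization *Column Randomizing*.
3. It remains true with the optimization *Linear Scaling*, if traffic is even over two segments instead of one. The median over the matrices is then unbiased as well.

We take these statements together as the main theorem. Their proof is elementary, but it treats the three versions in turn and takes 21 numbered equations.

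### 1.2 Proposed Solution

The key idea is to **separate the queried flow from the other flows before considering time at all**. The other flows carry random signs, so they average to zero whatever periods the counters cover and whatever weights the counters receive. The queried flow carries no sign, so its contributions telescope.

Measure time in segments. Let $v$ be the rate of the queried flow on the edge, $u$ the time since its row was last cleaned, and $c$ the weight of the oldest counter. In every version of the sketch, the error of a matrix is

$$v\,(u+c-\tfrac32)+\text{collision noise}.$$

Without Linear Scaling, $c=1$, and the first term has mean zero when $u$ has mean $\frac12$. With Linear Scaling, $c=\frac32-u$, and the first term is zero. Column Randomizing affects only the noise.

Section 2 reviews earlier work, Section 3 describes the sketch, and Section 4 gives the proof. The algorithm is unchanged, so we report no experiments.

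## 2 Related Work

In this section, we fix the model and credit the ideas that we use.

### 2.1 Preliminaries

**Data Stream:** We fix a stream with finitely many keys and finite total traffic, a query time $T$, and a queried key $e$. An arrival at time $T-x$ has *age* $x$. For a key $a$, let $G_a(x)$ be the amount of its traffic with age in $[0,x]$, and let $G_a(x)=0$ for $x<0$. Amounts may be real numbers, since even traffic in [1] is a fluid idealization.

**Sliding-window Model:** The unit of time is one segment, and the window has length $W=d+\frac12$ for an integer $d\ge0$. The flow size to be estimated is $f=G_e(W)$. An estimate is *unbiased* if its expectation is $f$.

### 2.2 Sketch-based Algorithms

Random signs come from the Count sketch of Charikar, Chen and Farach-Colton [2]. Separating the queried key from the colliding keys is the standard way to analyze it; see Larsen, Pagh and Tětek [3, Lemma 2]. Minton and Price [4] exploit the symmetry of the collision noise, and Mahabadi, Woodruff and Zhou [5] use this symmetry to show that the median is unbiased.

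For sliding windows, Sliding Sketches [6] remove old data with a scanning pointer. Weighting the oldest segment by its overlap with the window is folklore in rate limiting, under the name "sliding window counter".

### 2.3 The Original Analysis

The closest work, and the only earlier proof of the theorem that we know, is [1, Section 4.2]. It compares the row with an imaginary row that records exactly the window. The difference involves every key in the row. The proof sorts this traffic by sign and integrates it over the edge, using the evenness of all flows. The comparison is then redone counter by counter for Column Randomizing, and again with per-flow rates for Linear Scaling.

Our proof has no imaginary row, no sorting by sign, no integral over the edge and no rates for other flows, and it is carried out once. The centering of the phase and the scaling weight are due to [1]. The symmetry argument for the median also appears there. Our contribution is the common identity (2) below, which makes the remaining steps unnecessary. The proof invokes no external result.

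**TABLE 1: Notation**

| Notation | Meaning |
|---|---|
| $k,\ b,\ d+1$ | numbers of matrices, rows per matrix, and counters per row |
| $G_a(x)$ | traffic of key $a$ with age at most $x$ |
| $u_p$ | time since the row of $e$ in matrix $p$ was last cleaned |
| $c_p$ | weight of the oldest counter of that row |
| $\hat f_p$ | estimate of $f$ given by matrix $p$ |

## 3 The Unbiased Cleaning Sketch

In this section, we recall the algorithm of [1], first in its basic version and then with its optimizations. Table 1 lists the notation.

### 3.1 Data Structure of Basic UC Sketch

There are $k$ matrices, each with $b$ rows of $d+1$ counters that start at zero. Matrix $p$ has a hash function $h_p$ from keys to rows and a sign function from keys to $\{+1,-1\}$. One counter in each row is *current*.

### 3.2 Operations of Basic UC Sketch

**Insertion:** An arrival of key $a$ adds its amount, times the sign of $a$, to the current counter of row $h_p(a)$ in each matrix $p$.

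**Cleaning:** Once per unit of time, each row resets its oldest counter and makes it current. An arrival at that instant is inserted after the reset. A scanner cleans row $q$ of matrix $p$ at the times congruent to $\tau+\frac{b(p-1)+q-1}{bk}$ modulo 1, where $\tau$ is its starting offset.

Let the *phase* $u_p\in[0,1)$ be the time since row $h_p(e)$ was last cleaned. Number the counters of this row $j=0,\dots,d$ from newest to oldest. Then counter $j$ holds exactly the row's arrivals with ages in $(u_p+j-1,\ u_p+j]$.

**Query:** The estimate $\hat f_p$ is the sum of these counters, each multiplied by the sign of $e$. The sketch returns the mean of $\hat f_1,\dots,\hat f_k$.

### 3.3 Optimized Version

**Linear Scaling:** At query time, the oldest counter is multiplied by $c_p=\frac32-u_p$, and the sketch may return the median instead of the mean. (This is the weight used in the proof in [1, Section 4.2].) For even $k$, the median is the average of the two middle values. Without Linear Scaling we put $c_p=1$.

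**Column Randomizing:** Each column has its own sign function, used for both insertion and query.

## 4 Mathematical Analysis

In this section, we prove the main theorem, derive the variance of the basic version, and examine the assumptions.

### 4.1 Proof Sketch

**Unbiasedness:** We write out $\hat f_p$ and telescope the terms that belong to $e$. This gives one identity for the error in all versions. Taking expectations handles the mean, and negating the signs of $e$ handles the median (Section 4.2).

**Variance:** Squaring the identity gives the variance (Section 4.3).

### 4.2 Proof of Unbiasedness

Call the row hashes together with the cleaning schedule the *layout*. We make three assumptions.

- **(A1) Signs.** The signs are independent of the layout. The values of each sign function are uniform and pairwise independent.
- **(A2) Even edge.** The flow $e$ has a constant rate $v$ on the edge. That is, $G_e(x)=f+v(x-W)$ for $x\in[d,d+1)$. With Linear Scaling, this holds for $x\in[d-1,d+1)$.
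- **(A3) Phase.** Without Linear Scaling, $E(u_p)=\frac12$ for every $p$.

The proof in [1] assumes evenness on the same intervals for the whole stream, and it takes $u_p$ to be uniform. These conditions imply (A2) and (A3).

**Theorem 1.** *Assume (A1)–(A3). With either optimization, both or neither, $E(\hat f_p)=f$ for every $p$. Hence the mean of $\hat f_1,\dots,\hat f_k$ is unbiased.*

*Proof.* Fix $p$ and write $u=u_p$ and $c=c_p$. Let $s_j$ be the sign function used by counter $j$, and let $w_j$ be the weight of that counter, so that $w_j=1$ for $j<d$ and $w_d=c$. By the definition of the sketch,

$$\hat f_p=\sum_{a:\,h_p(a)=h_p(e)}\ \sum_{j=0}^{d} w_j\,s_j(e)\,s_j(a)\,\big[G_a(u+j)-G_a(u+j-1)\big].\tag{1}$$

Let $Z_p$ be the sum of the terms with $a\ne e$. In the terms with $a=e$, the signs multiply to 1. Since $G_e(u-1)=0$, these terms telescope to

$$(1-c)\,G_e(u+d-1)+c\,G_e(u+d).$$

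Substitute (A2). It applies to both values of $G_e$ with Linear Scaling; otherwise it applies to the second, and the first has coefficient zero. We get $f+v(u+d-1+c-W)$, so

$$\boxed{\ \hat f_p-f=v\,\big(u_p+c_p-\tfrac32\big)+Z_p.\ }\tag{2}$$

The first term is zero with Linear Scaling. Otherwise it is $v(u_p-\frac12)$, which has mean zero by (A3). Given the layout, $Z_p$ is a fixed linear combination of products $s_j(e)s_j(a)$ with $a\neq e$, and each has mean zero by (A1). Thus $E(\hat f_p)=f$. ∎

The median needs independent signs within and across matrices, as does the symmetry argument in [1].

**Theorem 2.** *Use Linear Scaling, with or without Column Randomizing. Assume (A1) and (A2), and let all signs be mutually independent. Then the median of $\hat f_1,\dots,\hat f_k$ is distributed symmetrically about $f$, and so it is unbiased.*

*Proof.* By (2), the median equals $f+\operatorname{median}(Z_1,\dots,Z_k)$. Negate the value of every sign function at $e$. This preserves the joint distribution of signs and layout. It negates every $Z_p$, and hence their median. That median is therefore symmetric about zero, and since it is bounded, its expectation is zero. ∎

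Theorems 1 and 2 contain all three statements of Section 1.1.

**Random Streams:** Theorem 1 also covers evenness in expectation, as with Poisson arrivals. Suppose that the stream is independent of the sketch's randomness, has finite expected traffic, and that $E(G_e)$ satisfies (A2) with $E(f)$ in place of $f$. Since (1) is linear in the $G_a$, averaging over the stream replaces each $G_a$ by $E(G_a)$. Theorem 1 then gives $E(\hat f_p)=E(f)$.

### 4.3 Variance

Identity (2) also gives the variance formula of [1, Theorem 3], under the constant-rate assumption made there.

**Theorem 3.** *In the basic version, assume (A1) and let every key $a$ have a constant rate $v_a$ over the ages $[0,d+1)$. Let $u_p$ be uniform and independent of $h_p$, and let each $a\neq e$ share the row of $e$ with probability $1/b$. Then*

$$\operatorname{Var}(\hat f_p)=\frac{v_e^2}{12}+\Big(W^2+\frac1{12}\Big)\frac1b\sum_{a\ne e}v_a^2 .$$

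*Proof.* With $s$ the sign function of matrix $p$, identity (2) reads

$$\hat f_p-f=v_e\big(u_p-\tfrac12\big)+(u_p+d)\sum_{a\ne e:\ h_p(a)=h_p(e)}s(e)s(a)\,v_a .$$

Square and take expectations. The cross terms vanish by (A1). It remains to use $E\big[(u_p-\frac12)^2\big]=\frac1{12}$ and $E\big[(u_p+d)^2\big]=W^2+\frac1{12}$. ∎

### 4.4 Analysis of the Assumptions

The following examples use the basic version and independent signs. They are not needed for the proofs above.

**Evenness:** Let the stream be one packet of $e$ with age $d+\frac34$, and let the phase be uniform. Then $f=0$, but $E(\hat f_p)=\Pr(u_p\ge\frac34)=\frac14$. So (A2) cannot simply be dropped.

**Phase:** An offset $\tau$ that is uniform on $[0,1)$ and independent of the hashes makes every $u_p$ uniform. Then (A3) holds at every fixed query time.

Hashing alone does not ensure this. Take $\tau=0$, assume (A2), and let each $h_p(e)$ be uniform. The times since the $bk$ rows were last cleaned are $(\theta+i)/(bk)$ for $0\le i<bk$, where $\theta$ is the fractional part of $bkT$. By (2), the mean estimate has bias exactly $v(\theta-\frac12)/(bk)$.

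**Median:** Theorem 2 fails without Linear Scaling. Take $k=3$, $b=1$, a uniform offset, and two flows of rate 1. By (2), matrix $p$ has error $W+2u_p-1$ if the two signs agree, and $-W$ otherwise. The sorted phases have means $\frac16,\frac12,\frac56$, so the smaller of two randomly chosen phases has mean $\frac5{18}$. According as at most one, exactly two, or all three matrices have agreeing signs, the median error has mean $-W$, $W-\frac49$, or $W$. The bias is

$$\tfrac12(-W)+\tfrac38\big(W-\tfrac49\big)+\tfrac18W=-\tfrac16 .$$

## 5 Conclusion

When the queried flow is even on the edge of the window, the error of each matrix of the UC sketch is $v(u+c-\frac32)$ plus collision noise. This one identity proves that the mean is unbiased in every version, given pairwise independent signs and, without Linear Scaling, a phase of mean one half. With Linear Scaling and fully independent signs, it proves the same for the median. The other flows may be arbitrary throughout.
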